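# THE THREE JACOBIAN CONDITIONS FOR GLOBAL CONVERGENCE OF NONLINEAR COORDINATE RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Seidel method for $F(x)=0$ converges globally if $F'(x)-I$ is everywhere symmetric positive semidefinite, everywhere row diagonally dominant, or everywhere column diagonally dominant. We prove a converse. Suppose that a class of matrices is closed under finite element assembly with signs and contains the Laplacian of one edge. Then membership of $F'(x)-I$ in the class guarantees convergence if and only if the class lies within one of these three. The proof rests on smooth planar systems for which every iteration order fails on an open set of starting points. Their Jacobians can be taken arbitrarily close, in a relative sense, to satisfying all three conditions at once.

**Key Words and Phrases:** Nonlinear equation, relaxation method, Gauss-Seidel method, global convergence, diagonal dominance.

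**2020 Mathematics Subject Classification:** 65H10, 65F10.

## 1. INTRODUCTION

Let $F=(f_1,\dots,f_n)^T:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We study the solution of

$$F(x)=0 \tag{1.1}$$

by the coordinate relaxation

$$x^{k+1}=x^k-t_ke^{i_k},\qquad f_{i_k}(x^{k+1})=\theta_kf_{i_k}(x^k),\qquad 0\le\theta_k\le\theta<1. \tag{1.2}$$

Here $e^i$ is the $i$-th unit vector, and the second equation determines the step $t_k$. The choice $\theta_k=0$ is the Gauss-Seidel method. The iteration order $\{i_k\}$ is called *fair* if every index occurs infinitely often.

For gradients of convex functions, global convergence theorems for relaxation were proved by Schechter [13] and Brewster-Kannan [3]; see also [9]. For nongradient mappings, Bers [1] assumed a diagonally dominant Jacobian, and Moré [8] and Frommer [5] developed nonlinear versions of this assumption. Gipser [6] treated (1.2) under row dominance and under column dominance, up to a constant diagonal scaling. These results involve three classes of real square matrices:

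$$\begin{aligned}
\mathcal S&=\{A:\ A=A^T\text{ is positive semidefinite}\},\\
\mathcal R&=\{A:\ a_{ii}\ge\textstyle\sum_{j\ne i}|a_{ij}|\ \text{for all } i\},\\
\mathcal R^T&=\{A:\ A^T\in\mathcal R\}.
\end{aligned}$$

Yin [14] starts from the same three cases. To handle a general nonsingular Jacobian, he chooses the order and the step from the derivatives of $\|F\|_2^2$, and obtains a semi-local theorem under a Lipschitz condition. This raises the question whether the list can be extended for (1.2) itself. Is there a condition containing both the gradient case and a dominance case? Is it enough for the Jacobian to be nearly symmetric, or nearly dominant?

In this paper we determine all convergence conditions that can be checked element by element, in the following sense. Call a rectangular matrix $P$ a *connection matrix* if each row has at most one nonzero entry, and this entry is $\pm1$.

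**Definition 1.1.** Let $\mathcal C$ be a class of real square matrices, and let $\mathcal C_n$ be its members of order $n$. We call $\mathcal C$ an *assembly class* if

- (A1) each $\mathcal C_n$ is closed under sums and nonnegative multiples;
- (A2) $P^TAP\in\mathcal C_n$ for every $A\in\mathcal C_m$ and every $m\times n$ connection matrix $P$;
- (A3) $\Lambda=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\in\mathcal C_2$.

Conditions (A1) and (A2) say that a system $\sum_eP_e^TF_e(P_ex)$ has its Jacobian in $\mathcal C$ whenever its elements $F_e$ do. Unknowns may be renumbered, reversed in sign, held fixed or identified. Condition (A3) says that the class covers discrete Laplacians. The classes $\mathcal S$, $\mathcal R$ and $\mathcal R^T$ are assembly classes, and any family of matrices generates one together with $\Lambda$.

We show that an assembly class guarantees convergence exactly when it is contained in $\mathcal S$, $\mathcal R$ or $\mathcal R^T$. Sufficiency is classical in substance. Necessity is the new result.

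The closest converse theorems known to us are linear: Reich [11] for symmetric matrices, and Chazan-Miranker [4] for iterations with delays. Powell [10] and Bolte-Pauwels [2] gave examples of nonconvergent coordinate minimization, for functions that are not strictly convex. Our construction uses the familiar fact that coordinate minimization of $\|x\|_\infty$ can circulate along the sides of a square, which recalls Powell's cycling near the edges of a cube. The theory of M-functions [12] depends on the orientation of the axes and is excluded by (A2); see Remark 3.5.

## 2. CLASSIFICATION OF THE CONVERGENCE CONDITIONS

We consider mappings satisfying

$$F'(x)-I\in\mathcal C_n\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

Replacing $I$ by $\mu I$ with $\mu>0$ changes nothing, since (1.2) is unaffected by scaling $F$.

**Theorem 2.1.** *For an assembly class $\mathcal C$ the following are equivalent.*

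- (i) *For every $n$, every $C^1$ mapping satisfying (2.1) has a unique zero. The algorithm (1.2) is well defined and converges to it, for every $x^0$, every fair order and all admissible $\theta_k$.*
- (ii) *For every $n$, every $C^\infty$ mapping with bounded Jacobian satisfying (2.1), and every $x^0$, there is at least one order in which the Gauss-Seidel method converges to a zero of $F$.*
- (iii) *$\mathcal C\subset\mathcal S$, or $\mathcal C\subset\mathcal R$, or $\mathcal C\subset\mathcal R^T$.*

*Proof.* Clearly (i) implies (ii).

**(ii) implies (iii).** Suppose that (iii) fails. If a member of $\mathcal C$ has a negative diagonal entry, then $-1\in\mathcal C_1$. The scalar mapping $F\equiv1$ then satisfies (2.1) and has no zero. So assume that all diagonal entries are nonnegative.

Suppose that all members of $\mathcal C$ are symmetric. One of them, $A$, is not positive semidefinite. Choose $t>0$ and $x^0$ so that $B=I+tA$ satisfies $(x^0)^TBx^0<0$, and put $F(x)=Bx$. A Gauss-Seidel step does not increase $x^TBx$, and this quantity vanishes at every zero of $F$. Hence (ii) fails.

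In the remaining case $\mathcal C$ contains a nonsymmetric matrix, a matrix outside $\mathcal R$, and a matrix outside $\mathcal R^T$. The first has a nonsymmetric principal submatrix of order two, which lies in $\mathcal C_2$.

For the second, choose $i$ with $a_{ii}<\sum_{j\ne i}|a_{ij}|$. Let $P$ have $i$-th row $(1,0)$ and $j$-th row $(0,\operatorname{sgn}a_{ij})$ for $j\ne i$. The first row of $P^TAP\in\mathcal C_2$ is then $(a_{ii},\sum_{j\ne i}|a_{ij}|)$. The third matrix is treated in the same way by columns. Thus $\mathcal C_2$ satisfies the hypotheses of Theorem 3.1 below, and (ii) fails.

**(iii) implies (i).** We include the short proofs for completeness. Put $p=2,\infty,1$ for $\mathcal S,\mathcal R,\mathcal R^T$ respectively. Each of these classes is closed and convex in each dimension, and its members satisfy $\|(I+A)v\|_p\ge\|v\|_p$. Hence $\|F'(x)^{-1}\|_p\le1$, and $F$ is bijective by Hadamard's theorem [9]. Translate its zero to the origin. Since $\partial_if_i\ge1$, each step is uniquely defined.

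*The class $\mathcal S$.* Here $F=\nabla\varphi$ with $\varphi''-I$ positive semidefinite. Along a step $f_{i_k}$ does not change sign, so

$$\varphi(x^k)-\varphi(x^{k+1})\ge t_k^2/2 .$$

Thus $\{x^k\}$ is bounded and $t_k\to0$. By (1.2), $f_{i_k}(x^k)\to0$.

Let $x^k\to\bar x$ along a subsequence, and suppose that $N=\{j:f_j(\bar x)=0\}$ is not the full index set. For $k$ in the subsequence, let $k'\ge k$ be the first time with $i_{k'}\notin N$. Every limit point of $x^{k'}$ agrees with $\bar x$ outside $N$ and has the same value of $\varphi$. But $\bar x$ is the unique minimizer of $\varphi$ among the points that agree with it outside $N$. Hence $x^{k'}\to\bar x$, and $f_j(\bar x)=0$ for some $j\notin N$. This contradiction shows that every limit point is $0$.

*The class $\mathcal R$.* Let $i=i_k$, and let $y$ be the result of a Gauss-Seidel step from $x^k$ in this coordinate. With $A=\int_0^1F'(sy)\,ds$ we have $(Ay)_i=0$, so

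$$|y_i|\le(1-1/a_{ii})\|x^k\|_\infty .$$

As $x_i^{k+1}$ lies between $x_i^k$ and $y_i$, the norms $\|x^k\|_\infty$ do not increase. Let $L$ bound all $\partial_jf_j$ on the cube $\|x\|_\infty\le\|x^0\|_\infty$. By (1.2), the step covers at least the fraction $(1-\theta)/L$ of the distance from $x^k_i$ to $y_i$. Therefore

$$|x_i^{k+1}|\le\bigl(1-(1-\theta)/L^2\bigr)\|x^k\|_\infty ,$$

and fairness gives $x^k\to0$.

*The class $\mathcal R^T$.* Let $i=i_k$, and let $a$ be the average of the $i$-th column of $F'$ along the step. The step decreases $|f_i|$ by $a_i|t_k|$ and increases $\sum_{j\ne i}|f_j|$ by at most $(a_i-1)|t_k|$. Hence $\sum_k|t_k|\le\|F(x^0)\|_1$, and $x^k$ converges to some $\bar x$. By (1.2) and fairness, $|f_j(\bar x)|\le\theta|f_j(\bar x)|$ for every $j$. So $\bar x=0$. $\square$

None of the three classes contains another, and we obtain the following.

**Corollary 2.2.** *If a single new matrix is adjoined to $\mathcal S$, $\mathcal R$ or $\mathcal R^T$, then (ii) fails for the assembly class so generated.*

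## 3. NONCONVERGENCE IN THE PLANE

In this section points of the plane are written $z=(x,y)$.

**Theorem 3.1.** *Let $\mathcal K$ be a convex cone of $2\times2$ matrices with nonnegative diagonal entries. Assume that $\mathcal K$ contains $\Lambda$ and all nonnegative diagonal matrices, and is invariant under conjugation by signed permutation matrices. Assume also that each of the inequalities*

$$a_{12}\ne a_{21},\qquad |a_{12}|>a_{11},\qquad |a_{21}|>a_{11} \tag{3.1}$$

*is satisfied by some member of $\mathcal K$. Then there are a $C^\infty$ mapping $F:\mathbb R^2\to\mathbb R^2$ and an interval $J=[1,1+h]$, $h>0$, such that:*

- (i) *$F'$ is bounded, $F'(z)-I\in\mathcal K$ for all $z$, and $F$ is a positive multiple of the identity near $0$;*
- (ii) *the compact set $T=\{z:|x|\in J,\ |y|\in J\}$ contains no zero of $F$ and is invariant under a Gauss-Seidel step in either coordinate;*
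- (iii) *the alternating Gauss-Seidel iteration has an orbit of period four in $T$.*

We construct a mapping on the sector $|x|\le y$ and rotate it around the origin. It jumps across the diagonals, but each jump contributes only a nonnegative multiple of $\Lambda$, or of its rotation, to the derivative.

Each inequality in (3.1) has its own role. The second lets us make the first component almost constant along the top side of a square. The third lets us push the iterate along that side while keeping the jumps compatible at the corners. The first lets us restore compatibility at all other radii. A small displacement of the diagonals then makes the motion survive smoothing.

*Proof.* **Step 1. The admissible off-diagonal entries.** Put

$$K=\left\{(b,c):\begin{bmatrix}1&b\\c&d\end{bmatrix}\in\mathcal K\ \text{ for some } d\right\}.$$

This set is convex, satisfies $K=-K$, and contains $(1,1)$. Add a small positive multiple of $I$ to the matrices in (3.1) and divide by the upper left entry. We find points of $K$ with $b\ne c$, with $|b|>1$, and with $|c|>1$. The first of these shows that $0\in\operatorname{int}K$. Shrinking the other two slightly, and changing signs if necessary, we obtain

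$$u=(\beta,\beta_1)\in\operatorname{int}K,\qquad v=(\gamma_1,\gamma)\in\operatorname{int}K,\qquad \beta>1,\quad\gamma>1 .$$

The segment $[-u,u]$ also lies in $\operatorname{int}K$.

For every compact $K_0\subset\operatorname{int}K$ there is $d_0$ such that

$$\begin{bmatrix}1&b\\c&d\end{bmatrix}\in\operatorname{int}\mathcal K\qquad\text{for }(b,c)\in K_0,\ d\ge d_0. \tag{3.2}$$

Indeed, $K_0$ lies in the interior of a convex polygon with vertices in $K$. One value $d_1$ serves for all the vertices, since the lower right entry may be increased. By convexity every $d\ge d_1$ serves for the whole polygon, and we may take $d_0=d_1+1$. Taking $K_0=\{0\}$, scaling, and adding a nonnegative diagonal matrix, we see also that every positive diagonal matrix lies in $\operatorname{int}\mathcal K$.

**Step 2. A mapping on one sector.** We shall choose three parameters in turn: $\eta$ small, $M$ large, and $\delta$ small. Put

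$$r=1-1/\beta,\qquad\sigma_0(y)=(1-\beta|y-1|)_+ .$$

Checking the intervals $[r/4,r]$, $[r,1]$ and $[1,\infty)$ separately gives

$$y-\sigma_0(y)\ge \tfrac r4|y-1|\qquad(y\ge r/4).$$

For $0<\eta<\sqrt{r/12}$, let $\sigma$ be the convolution of $\sigma_0$ with a smooth even probability density supported in $[-\eta^2,\eta^2]$. Then $\sigma$ vanishes outside $[r/2,2]$, and

$$0\le\sigma\le1,\qquad|\sigma'|\le\beta,\qquad|\sigma-\sigma_0|\le\beta\eta^2 .$$

Averaging the preceding inequality and using Jensen's inequality, we get

$$y-\sigma(y)>0\quad(y>0),\qquad y-\sigma(y)\ge\tfrac r4|y-1|\quad(y\ge r/3). \tag{3.3}$$

Fix smooth functions $\chi$ and $\zeta$, independent of $\eta$, as follows.

- $0\le\chi\le1$, $\chi=1$ on $[r/2,2]$, and $\chi=0$ outside $[r/3,3]$.
- $\zeta$ is nondecreasing, $\zeta=0$ on $(-\infty,r/5]$, $\zeta'=1$ on $[r/4,4]$, and $\zeta$ is constant on $[5,\infty)$.

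In particular $\zeta(r/4)>0$. Define

$$m(y)=\chi(y)\bigl(\gamma-\gamma_1(y-1)\bigr),\qquad \kappa(y)=\frac{2(\gamma+\gamma_1)\chi(y)(1-y)}{y-\sigma(y)},$$

with $\kappa=0$ outside $[r/3,3]$. By (3.3), $\kappa$ is smooth and $|\kappa|\le8|\gamma+\gamma_1|/r$. This bound does not depend on $\eta$.

Write $s_\pm(x,y)=(\pm x-\sigma(y))_+$. On $\Omega=\{y\ge0,\ |x|\le y+1\}$ define the Lipschitz mapping $G=(g_1,g_2)$ by

$$\begin{aligned}
g_1&=s_+-s_-+\eta\,(x-m(y)),\\
g_2&=(1+\eta)y+M\zeta(y)-\frac{\beta_1}{\beta}\sigma'(y)(s_++s_-)+\eta\gamma\chi(y)\,x+\eta\kappa(y)\,s_+ .
\end{aligned}$$

Notice that

$$G(x,y)=\bigl((1+\eta)x,\ (1+\eta)y+M\zeta(y)\bigr)\qquad\text{if }y\notin[r/3,3]. \tag{3.4}$$

For $t\ge0$ we compute

$$\begin{aligned}
g_1(t,t)+g_1(-t,t)&=-2\eta m(t),\\
g_2(t,t)-g_2(-t,t)&=2\eta\gamma\chi(t)t+\eta\kappa(t)(t-\sigma(t))=2\eta m(t).
\end{aligned}$$

Therefore

$$(g_1+g_2)(t,t)=(g_2-g_1)(-t,t). \tag{3.5}$$

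**Step 3. Choice of $\eta$ and $M$.** Put

$$h=\frac{\eta(\gamma-1)}{\beta+1/2},\qquad J=[1,1+h].$$

For small $\eta$ and $x,y\in J$ we have

$$g_1(x,y)=(x-1)+\beta(y-1)-(\beta+\tfrac12)h+O(\eta^2).$$

Thus $g_1(1,y)\le-h/2+O(\eta^2)$ on $J$, and $g_1(1+h,1+h)=h/2+O(\eta^2)$. For small $\eta$ it follows that

$$g_1(1,y)<0\quad(y\in J),\qquad g_1(1+h,1+h)>0. \tag{3.6}$$

Next we examine $G'$ off the curves $x=\pm\sigma(y)$. Where $|x|<\sigma(y)$ we have $\chi=1$, and

$$\partial_xg_1=\eta,\qquad(\partial_yg_1,\partial_xg_2)=\eta v .$$

Where $\pm x>\sigma(y)$ we have

$$\partial_xg_1=1+\eta,\qquad(\partial_yg_1,\partial_xg_2)=\mp\frac{\sigma'(y)}{\beta}\,u+O(\eta).$$

The error is uniform and independent of $M$, because $m'$, $\chi$ and $\kappa$ are bounded independently of $\eta$. Since $|\sigma'|\le\beta$, we can now fix $\eta$ so small that (3.6) holds and all the points

$$(\partial_yg_1,\partial_xg_2)/\partial_xg_1$$

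lie in one compact set $K_0\subset\operatorname{int}K$.

On the bounded set $\Omega_0=\Omega\cap\{r/4\le y\le4\}$, the functions $g_1$, $g_2-M\zeta$ and $\partial_yg_2-M$ are bounded and independent of $M$. Also $\zeta\ge\zeta(r/4)>0$ there. Hence we can fix $M$ so large that $\partial_yg_2/\partial_xg_1\ge d_0$ almost everywhere on $\Omega_0$, and

$$g_2>0\ \text{ on }\Omega_0,\qquad g_2(-t,t)-g_1(t,t)>0\quad(r/4\le t\le4). \tag{3.7}$$

By (3.2) and (3.4), almost all values of $G'$ on $\Omega$ lie in a compact subset of $\operatorname{int}\mathcal K$.

**Step 4. Displacing the sector.** For small $\delta>0$ let

$$W=\{(x,y):|x-\delta|\le y\}\subset\Omega .$$

For $t\ge0$ define

$$e_\delta(t)=(g_2-g_1)(-t,t+\delta)-(g_1+g_2)(t+\delta,t).$$

By (3.4), $e_\delta$ vanishes outside $[r/6,6]$ when $\delta<r/30$. For $t\in[r/6,6]$ and small $\delta$, the two evaluation points stay away from the curves $x=\pm\sigma(y)$, by (3.3). So $e_\delta(t)$ is smooth in $(t,\delta)$. Since $e_0=0$ by (3.5), the compactly supported function

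$$\kappa_\delta(t)=\frac{e_\delta(t)}{t+\delta-\sigma(t)}$$

tends to zero in $C^1$ as $\delta\to0$. Define on $W$

$$\tilde G=(\tilde g_1,\tilde g_2)=\bigl(g_1,\ g_2+\kappa_\delta(y)s_+\bigr).$$

For small $\delta$, almost all values of $\tilde G'$ still lie in a compact subset of $\operatorname{int}\mathcal K$.

The added term equals $e_\delta(t)$ at $(t+\delta,t)$ and vanishes where $x\le0$. Consequently

$$(\tilde g_1+\tilde g_2)(t+\delta,t)=(\tilde g_2-\tilde g_1)(-t,t+\delta)\qquad(t\ge0). \tag{3.8}$$

Moreover, for small $\delta$,

$$j(t):=\tilde g_2(-t,t+\delta)-\tilde g_1(t+\delta,t)\ge0\qquad(t\ge0). \tag{3.9}$$

On $[r/4,4]$ this follows from (3.7) by continuity. Elsewhere (3.4) gives $j(t)=M\zeta(t+\delta)$. In particular $j$ is bounded.

**Step 5. Gluing and smoothing.** Let $Q(x,y)=(y,-x)$. The four sectors $Q^lW$, $0\le l\le3$, and the square $|x|+|y|\le\delta$ cover the plane and have disjoint interiors. Define, almost everywhere,

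$$\Phi(z)=\begin{cases}Q^l\tilde G(Q^{-l}z),&z\in Q^lW,\\(1+\eta)z,&|x|+|y|\le\delta.\end{cases}$$

Then $\Phi(Qz)=Q\Phi(z)$. For small $\delta$, $\Phi(z)=(1+\eta)z$ on the disc of radius $r/10$ about $0$. Thus $\Phi$ can jump only across the ray $\{(t+\delta,t):t\ge0\}$ and its three rotations.

On this ray, the value from $QW$ minus the value from $W$ is

$$Q\tilde G(-t,t+\delta)-\tilde G(t+\delta,t)=j(t)\,(1,-1)^T,$$

by (3.8) and (3.9). The unit normal pointing into $QW$ is $(1,-1)^T/\sqrt2$. Hence the part of the distributional derivative of $\Phi$ carried by the ray is $j(t)\Lambda/\sqrt2$ times arc length. The other three rays carry the conjugates of this measure by powers of $Q$.

Off the rays, almost all values of $\Phi'$ lie in a compact subset of $\operatorname{int}\mathcal K$, because $\mathcal K$ is invariant under conjugation by $Q$. The convex hull $\mathcal A$ of this subset is again a compact subset of $\operatorname{int}\mathcal K$. Choose $\mu>0$ with $\mathcal A-\mu I\subset\mathcal K$.

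Let $\rho$ be a smooth radial probability density supported in the disc of radius $\delta/2$, and put

$$F=\mu^{-1}\,\rho*\Phi .$$

At each point, $\mu F'$ is a member of $\mathcal A$ plus bounded nonnegative multiples of $\Lambda$ and $Q\Lambda Q^{-1}$. Convolution with $\rho$ preserves linear mappings. This proves (i), and we also have

$$F(Qz)=QF(z). \tag{3.10}$$

**Step 6. The iteration.** We claim that, for small $\delta$,

$$f_1(1,y)<0<f_1(1+h,y)\qquad(y\in J). \tag{3.11}$$

The disc of radius $\delta/2$ about $(1,y)$ lies in $W$, where the first component of $\Phi$ is $g_1$. So the first inequality follows from (3.6) and uniform continuity.

The disc of radius $\delta/2$ about $(1+h,y)$ lies in $W\cup QW$. At its points $(x',y')\in QW$, the first component of $\Phi$ is $g_2(-y',x')$, which is positive by (3.7). Its points in $W$ satisfy

$$x'-\delta\le y'\le1+h+\delta/2 .$$

They are therefore within distance $2\delta$ of $(1+h,1+h)$, and $g_1$ is positive there by (3.6). This proves (3.11).

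Since $\partial_xf_1\ge1$, the equation $f_1(x,y)=0$ has a unique solution $x=\xi(y)$, which is smooth in $y$. By (3.11), $\xi$ maps $J$ into its interior. By (3.10), $\xi$ is odd, and the solution of $f_2(x,y)=0$ is $y=-\xi(x)$. The two Gauss-Seidel steps are thus

$$(x,y)\mapsto(\xi(y),y),\qquad(x,y)\mapsto(x,-\xi(x)).$$

Both preserve $T$. On $T$, the equation $f_1=0$ forces $xy>0$, while $f_2=0$ forces $xy<0$. This proves (ii).

Finally, $\xi$ has a fixed point $a\in J$, and the alternating iteration runs through

$$(-a,a)\to(a,a)\to(a,-a)\to(-a,-a)\to(-a,a).$$

This proves (iii). $\square$

The next result answers the question about nearly symmetric and nearly dominant Jacobians. Write $\lambda(A)$ for the least eigenvalue of $(A+A^T)/2$.

**Corollary 3.2.** *For every $0<\varepsilon\le1/2$ there is a $C^\infty$ mapping $F:\mathbb R^2\to\mathbb R^2$, with bounded Jacobian and unique zero $0$, such that at every point $A=F'(z)$ satisfies $\lambda(A)\ge1$ and*

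$$|a_{12}-a_{21}|\le\varepsilon\lambda(A),\qquad\max(|a_{12}|,|a_{21}|)\le(1+\varepsilon)\min(a_{11},a_{22}). \tag{3.12}$$

*Nevertheless, there is a nonempty open set of starting points from which the Gauss-Seidel method converges to $0$ in no order.*

*Proof.* The inequalities (3.12) define a convex cone, since $\lambda$ is concave. It is invariant under conjugation by signed permutations. It contains $\Lambda$, the nonnegative diagonal matrices, and

$$\begin{bmatrix}2&\varepsilon\\0&2\end{bmatrix},\qquad\begin{bmatrix}1&1+\varepsilon\\1+\varepsilon&3\end{bmatrix}.$$

Apply Theorem 3.1 and start in the interior of $T$. The zero is unique because $\lambda(F')\ge1$. $\square$

**Remark 3.3.** Under-relaxation does not restore convergence for all fair orders. Take $F$ from Theorem 3.1, any admissible $\theta_k$, and a starting point in $T$. Repeated steps (1.2) in one coordinate converge to the Gauss-Seidel value, whose modulus lies in the interior of $J$. Change the coordinate only after making at least one step and returning to $T$. This order is fair and visits $T$ infinitely often.

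**Remark 3.4.** The classification is a nonlinear phenomenon. The matrices with

$$\sum_ia_{ii}w_i^2\ge\sum_{i\ne j}|a_{ij}|\,|w_i|\,|w_j|\qquad\text{for all } w$$

form an assembly class. It contains $\begin{bmatrix}1&2\\0&1\end{bmatrix}$, so it lies in none of $\mathcal S,\mathcal R,\mathcal R^T$. For each member $A$, the matrix $I+A$ is an H-matrix with positive diagonal. That is, it becomes strictly row dominant after a positive diagonal scaling of the unknowns. Hence (1.2) converges in every fair order for all *linear* systems satisfying (2.1) with this class. By Theorem 3.1 it fails for some nonlinear ones. In particular, the scaling matrix in Gipser's theorem cannot be allowed to depend on $x$. For recent convergence results on linear H-matrix systems, see [7].

**Remark 3.5.** The signs in (A2) cannot be omitted. The matrices with nonpositive off-diagonal entries and positive semidefinite symmetric part satisfy (A1), (A3), and (A2) for $P\ge0$. They include $\begin{bmatrix}1&-2\\0&1\end{bmatrix}$. For this class (2.1) makes $F$ a continuous surjective M-function, so the cyclic Gauss-Seidel method converges globally by Rheinboldt's theorem [12]. We do not know whether M-functions give the only additional case when signs are omitted.
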